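# The price of nonstationary noise in distributed convex optimization over a weight-balanced digraph

Claude

*Autonomous unpublished manuscript*

**Abstract** Noise-to-state estimates for multi-agent systems are often stated for stationary noise, although they use only a bound on its mean power. This paper asks how much the stationarity is worth. We consider closed loops whose noise-free flow converges and is nonexpansive in a Euclidean norm. The noise is added to the whole state, and both noise and error are measured in that norm. At every power level, the worst second moment of the error under arbitrary noise is at most $64/9$ times the worst steady-state second moment under strictly stationary noise. This factor does not depend on the dimension or on any Lipschitz or convexity constant. It cannot be lowered below $81/16$, even for strongly convex costs on directed rings. For linear closed loops, the best factor is exactly $(\pi/3+\sqrt3/2)^2\approx3.66$, and it is approached by average consensus over weight-balanced digraphs. For consensus over unbalanced digraphs with $n$ agents, the worst factor grows at least like $\sqrt n$.

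**Keywords** distributed optimization, random differential equations, stationary process, noise-to-state gain, weight-balanced digraph

## 1 Introduction

In distributed optimization, $n$ agents exchange information over a network in order to solve

$$\min_x\ \sum_{i=1}^n f_i(x), \tag{1}$$

where only agent $i$ knows $f_i$. Continuous-time algorithms for (1) are available for undirected graphs [1] and weight-balanced digraphs [2]. The effect of white noise on optimization and consensus has been studied in [3–5], among many other works.

Wang et al. [6] considered nonlinear agents disturbed by a second-order stationary process. Within the theory of random differential equations [7], they derived a noise-to-state (NOS) estimate for the second moment of the error and tuned the gains by a grid search. Their estimate involves the noise only through its mean power, so it does not exploit stationarity. This raises a question. Can a large nonlinear network tolerate every stationary noise of a given power and still be fragile to a nonstationary noise of the same power?

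The closest results compare two deterministic gains. For general linear systems, the ratio of the peak gain to the $H_\infty$ gain can grow with the order [8]. For linear contraction semigroups, Wei's form of the Gearhart–Prüss theorem [9], extended by Helffer and Sjöstrand [10], yields a dimension-free factor $(1+\pi/2)^2\approx6.61$ in our problem. For nonlinear systems, the known passages from integral to pointwise estimates are qualitative [11] or depend on a Lipschitz constant [12]. To our knowledge, neither the sharp linear factor nor a universal nonlinear one was known.

The contributions are as follows. First, we prove the factor $64/9$ for convergent nonexpansive closed loops with noise and error taken on the whole state. Under gain conditions and in a weighted norm, these include the closed loop of [6]. Second, we show that the best factor for linear systems of this kind is $(\pi/3+\sqrt3/2)^2$. Third, we show that nonquadratic convex costs raise it to at least $81/16$. Finally, we show that the factor for consensus is unbounded if weight balance is dropped.

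## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

We write $|\cdot|$ for the norm of a finite-dimensional Euclidean space and for the induced operator norm. For a random vector, $\|X\|=(\mathrm E|X|^2)^{1/2}$. Also, $y_+=\max\{y,0\}$, $\mathbf 1$ is the all-ones vector, and $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/n$.

A map $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It is strongly monotone if this product is at least $\mu|x-y|^2$ for some $\mu>0$.

A noise of power at most $S$ is a measurable process $\sigma$ with $\sup_t\mathrm E|\sigma(t)|^2\le S$. Its mean need not vanish. "Stationary" means strictly stationary.

### 2.2 Graph theory

Agent $i$ listens to agent $j$ with weight $a_{ij}\ge0$. The Laplacian is given by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and the digraph is weight-balanced if $\mathbf 1^{\mathrm T}\mathcal L=0$. In that case $\mathcal L_s=(\mathcal L+\mathcal L^{\mathrm T})/2$ is positive semidefinite. If the digraph is also strongly connected, the least eigenvalue $\lambda$ of $\mathcal L_s$ on $\mathbf 1^\perp$ is positive.

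### 2.3 Problem formulation

Let $\nabla f(x)$ be the vector with entries $f_i'(x_i)$. With $\eta=\varsigma-x$ and $h=g_2+x$ in the notation of [6], the noise-free closed loop of that paper is

$$\begin{aligned}\dot z&=g_1(z,x),&\dot x&=-\chi\nabla f(x)-\xi\mathcal L(x+q)+\eta+h(z,x),\\ \dot q&=\chi\xi\mathcal Lx,&\dot\eta&=-\eta-h(z,x).\end{aligned}\tag{2}$$

Here $g_1,g_2$ describe the agents and $\chi,\xi>0$ are gains. The average of $q$ affects no other variable, so we take $q\in\mathbf 1^\perp$. We also consider the proportional protocol

$$\dot x=-\nabla f(x)-\mathcal Lx. \tag{3}$$

Let $\psi$ be the deviation of the state from equilibrium. With additive noise, both systems take the form

$$\dot\psi=-F(\psi)+\sigma(t),\qquad F(0)=0. \tag{4}$$

**Assumption 1.** $F$ is Lipschitz and monotone, and every noise-free solution of (4) tends to $0$.

By monotonicity, two solutions with inputs $u,\tilde u$ satisfy

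$$|\psi(t)-\tilde\psi(t)|\le|\psi(t_0)-\tilde\psi(t_0)|+\int_{t_0}^t|u-\tilde u|,\qquad t\ge t_0. \tag{5}$$

**Lemma 1.** Let the digraph be strongly connected and weight-balanced, and let each $f_i$ be $\varpi$-strongly convex with a Lipschitz derivative.

(a) System (3) satisfies Assumption 1 in the standard norm.

(b) Let $g_1,g_2$ be Lipschitz, let $-g_1(\cdot,x)$ be strongly monotone uniformly in $x$, and let $\chi<1/4$. There are constants $c,c'>0$, depending only on the agents, such that if $\chi\varpi\ge c'$ and $\xi$ is large enough, then (2) satisfies Assumption 1 in the norm whose square is

$$c|z|^2+|\eta|^2+|x|^2+4x^{\mathrm T}q+|q|^2/\chi. \tag{6}$$

*Proof.* It suffices to prove strong monotonicity, which also gives a unique equilibrium. In (a) this is immediate.

For (b), let $z,x,q,\eta$ and $\Delta(\cdot)$ denote differences between two solutions. Half the derivative of the last three terms of (6) is

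$$(x+2q)^{\mathrm T}(-\chi\Delta\nabla f+\eta+\Delta h)-\xi\big[(1-2\chi)x^{\mathrm T}\mathcal L_sx+2x^{\mathrm T}\mathcal L_sq+2q^{\mathrm T}\mathcal L_sq\big].$$

Completing the square shows that the bracket is at least $(1-4\chi)\lambda|q|^2$. Hence half the derivative of (6) is bounded by a quadratic form in $(|\eta|,|z|,|x|,|q|)$ with diagonal coefficients

$$-1,\qquad-c\mu,\qquad C-\chi\varpi,\qquad-\xi\lambda(1-4\chi),$$

where $\mu,C>0$ depend only on the agents. The coefficient of $|\eta||z|$ does not involve $c$. The costs enter only those cross terms that contain $|q|$, and $\xi$ enters no cross term. Choosing $c$, then $\chi\varpi$, then $\xi$ large makes the form negative definite. ∎

**Remark 1.** The condition on $\chi\varpi$ can be met by multiplying all costs by a constant, which does not change the solution of (1). The bounded state-dependent noise intensities of [6] are covered by the upper bounds below, since they turn a noise of bounded power into another such noise.

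**Definition 1.** For solutions of (4) with $\psi(0)=0$, set

$$\rho(S)=\sup_\sigma\ \sup_{t\ge0}\mathrm E|\psi(t)|^2,\qquad \rho_{\rm st}(S)=\sup_{\sigma\ \text{stationary}}\ \limsup_{t\to\infty}\mathrm E|\psi(t)|^2,$$

where all noises have power at most $S$.

Clearly $\rho_{\rm st}\le\rho$. An NOS estimate that uses only the mean power cannot have a gain function below $\rho$. The problem is to bound $\rho/\rho_{\rm st}$.

## 3 Noise-to-state gain analysis

Assumption 1 is in force in this section. The first lemma shows that any trajectory can be joined from the equilibrium at a cost that does not depend on $F$.

**Lemma 2.** Let $v$ solve (4) with input $\sigma$ on $[t_0,t_0+s]$. There is an input $u$ with $|u-\sigma|\le|v(t_0)|/s$ that steers $\psi(t_0)=0$ to $\psi(t_0+s)=v(t_0+s)$.

*Proof.* Apply the feedback $u=\sigma+(v-\psi)/(t_0+s-t)$. Monotonicity gives

$$\frac{\mathrm d}{\mathrm dt}|v-\psi|^2\le-\frac{2|v-\psi|^2}{t_0+s-t}.$$

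Hence $|v-\psi|\le|v(t_0)|(t_0+s-t)/s$, which gives both claims. ∎

The next lemma converts a bound for stationary noise into a pathwise inequality.

**Lemma 3.** Suppose that $\rho_{\rm st}(1)\le1$. There are $a,b\ge0$ with $a+b=1$ such that every $u\in L^2[t_0,t_1]$ and its response from $\psi(t_0)=0$ satisfy

$$\int_{t_0}^{t_1}\big(a|u|^2+b-|\psi|^2\big)\,\mathrm dt\ge-2b. \tag{7}$$

*Proof.* Call a deterministic input on an interval of length $T>0$ a loop if its response starts and ends at $0$. Let $(p,e)$ be its time averages of $|u|^2$ and $|\psi|^2$. The closure $\mathcal C$ of the set of these pairs contains $(0,0)$. It is convex, because loops can be concatenated.

We claim that a loop with $p\le1$ has $e\le1$. Repeat it $k$ times, append a pause of length $T'$ with zero input, extend periodically, and apply a uniform random time shift. The result is a stationary noise of power at most $1$. It has a stationary periodic response $\tilde\psi$, bounded by a constant $R$ that does not depend on $k$ or $T'$.

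By (5), the response $\psi$ from $0$ stays within $R$ of $\tilde\psi$. During the first complete pause, $\tilde\psi=0$ and $\psi$ is noise-free. After that pause, (5) gives $|\psi-\tilde\psi|\le\epsilon(T')$, the largest norm at time $T'$ of a noise-free solution starting in the ball of radius $R$. By Assumption 1, (5) and compactness, $\epsilon(T')\to0$ as $T'\to\infty$. Therefore

$$1\ge\sqrt{ekT/(kT+T')}-\epsilon(T').$$

Letting $k\to\infty$ and then $T'\to\infty$ proves the claim.

Thus $\mathcal C$ misses the open quadrant $\{p<1,\ e>1\}$. By separation, there are $\alpha,\beta\ge0$, not both zero, with $\beta(e-1)\le\alpha(p-1)$ on $\mathcal C$. The origin gives $\beta\ge\alpha$. With $a=\alpha/\beta$ and $b=1-a$, the integral in (7) is nonnegative for every loop.

Any input can be completed to a loop by the feedback $u=-\nu\psi/|\psi|$, $\nu>0$, which reduces $|\psi|$ at speed at least $\nu$. This adds at most

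$$\frac1\nu\int_0^\infty(\nu^2+b-y^2)_+\,\mathrm dy=\frac{2(\nu^2+b)^{3/2}}{3\nu}$$

to the integral. As $\nu\downarrow\sqrt b$, this tends to $4\sqrt2\,b/3\le2b$. ∎

**Theorem 1.** Under Assumption 1, for every $S>0$,

$$\rho_{\rm st}(S)\le\rho(S)\le\tfrac{64}{9}\,\rho_{\rm st}(S).$$

*Proof.* Assumption 1 is preserved by rescaling state and time. It therefore suffices to show that $\rho_{\rm st}(1)\le1$ implies $\rho(1)\le64/9$. Take $a,b$ from Lemma 3.

Let $v$ be the response from $0$ to a noise $\sigma$ of power at most $1$. Extend both by zero to $t<0$, and put $r(t)=\|v(t)\|$. Suppose, for a contradiction, that $r(T)\ge8/3$.

We use a version of the required supply of Willems [13]:

$$J(t)=\inf\ \mathrm E\int_{t_0}^t\big(a|u|^2+b-|\psi|^2\big).$$

The infimum is over $t_0\le t$ and square-integrable random inputs that steer $\psi(t_0)=0$ to $\psi(t)=v(t)$ almost surely. By (7) and the choice $u=\sigma$, we have $-2b\le J(t)\le t_+$. Thus $J^*=\sup_{t\le T}J(t)$ is finite.

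*Step 1: an upper bound for $J^*$.* Let $s>0$. Following $v$ on $[t-s,t]$ gives

$$J(t)\le J(t-s)+\int_{t-s}^t(1-r^2). \tag{8}$$

Joining $v$ on that interval by Lemma 2 gives

$$J(t)\le a\,\frac{(s+r(t-s))^2}{s}+bs. \tag{9}$$

Choose $t\le T$ with $J(t)>J^*-\epsilon$, where $0<\epsilon<0.01$. By (8) with $s=2$,

$$\int_0^2r(t-s)^2\,\mathrm ds<2.01<\frac{104}9-\frac{64\sqrt5}{15}=\int_0^2\Big(\sqrt{40s/9}-s\Big)^2\mathrm ds.$$

Hence $s+r(t-s)\le\sqrt{40s/9}$ for some $s\in(0,2]$. Inserting this $s$ in (9) and letting $\epsilon\to0$ yields

$$J^*\le\tfrac{40}9a+2b=\tfrac{40}9-\tfrac{22}9b. \tag{10}$$

*Step 2: a lower bound for $J^*$.* By (5), $r(T-s)\ge8/3-s$ for $s\ge0$. Take any input that is admissible for $J(T-5/3)$, and continue it by

$$u(T-s)=\min\{1,5s/2\}\,\sigma(T-s),\qquad0\le s\le5/3.$$

For $2/5\le s\le5/3$, the response equals $v$. For $s\le2/5$, inequality (5) gives

$$\|\psi(T-s)\|\ge\tfrac83-s-\tfrac54\big(\tfrac25-s\big)^2=\tfrac{37}{15}-\tfrac54s^2.$$

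On the added interval we therefore have $\mathrm E\int(a|u|^2+b)\le\frac75a+\frac53b=\frac75+\frac4{15}b$ and

$$\mathrm E\int|\psi|^2\ge\int_{2/5}^{5/3}\big(\tfrac83-s\big)^2\mathrm ds+\int_0^{2/5}\big(\tfrac{37}{15}-\tfrac54s^2\big)^2\mathrm ds>3.548+2.305>5.85.$$

Apply (7) to the whole input, take expectations, and then take the infimum. This gives

$$J^*\ge J(T-\tfrac53)\ge4.45-\tfrac{34}{15}b.$$

Since $4.45>40/9$ and $34/15<22/9$, this contradicts (10). ∎

**Corollary 1.** Let Assumption 1 hold, and suppose that $\rho_{\rm st}(S)\le\gamma^2S$ for all $S$. Put $s=16\gamma/3$. For every initial state and every noise of power at most $S$,

$$\|\psi(t)\|\le2^{1-t/s}\|\psi(0)\|+s\sqrt S.$$

In particular, (4) is exponentially NOS stable in the second moment.

*Proof.* By Lemma 2, $\psi(t+s)$ is reached from $0$ by a noise of power at most $(\sqrt S+\|\psi(t)\|/s)^2$. Theorem 1 then gives $\|\psi(t+s)\|\le\frac12\|\psi(t)\|+\frac12s\sqrt S$. For $t\le s$, inequality (5) gives $\|\psi(t)\|\le\|\psi(0)\|+s\sqrt S$. Iteration completes the proof. ∎

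The following lower bound is proved in Section 5.

**Theorem 2.** For every $\epsilon>0$, there are a weight-balanced directed ring, strongly convex costs with Lipschitz derivatives and a common minimizer, and $S>0$, such that (3) with additive noise satisfies $\rho(S)\ge(81/16-\epsilon)\rho_{\rm st}(S)$.

**Remark 2.** These results relate to earlier work as follows.

(1) Corollary 1 is a nonlinear counterpart of Wei's theorem [9]. Unlike in [12], the decay rate is controlled by the gain alone.

(2) For the system of [6] under Lemma 1(b), passing from (6) to the standard norm changes $64/9$ to a constant depending only on $c$ and $\chi$. This follows from the equivalence of the norms and from $\rho_{\rm st}(\theta S)\ge\theta\rho_{\rm st}(S)$ for $\theta\le1$, which is seen by switching the noise on with probability $\theta$.

(3) The noises in Lemma 3 are periodic with a random phase, so they obey the law of large numbers assumed in [6]. Theorem 1 also holds if stationarity is understood in the wide sense, since that can only increase $\rho_{\rm st}$. Theorem 2 concerns strict stationarity.

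## 4 Applications to the average consensus problem

For the protocol $\dot x=-\mathcal Lx+\sigma$, the disagreement $\psi=\Pi x$ satisfies

$$\dot\psi=-\Pi\mathcal L\psi+\Pi\sigma,\qquad\psi\in\mathbf 1^\perp. \tag{11}$$

This is a linear instance of (4). It is stable if the digraph is strongly connected, and it satisfies Assumption 1 if the digraph is also weight-balanced.

For any matrix $F$ with $-F$ Hurwitz, put

$$\gamma(F)=\sup_{\omega\in\mathbb R}|(\mathrm i\omega+F)^{-1}|,\qquad\Gamma(F)=\sqrt{\rho(1)}.$$

Then $\rho(S)=\Gamma^2S$ and $\rho_{\rm st}(S)=\gamma^2S$. The second identity is the standard characterization of the $H_\infty$ norm, with equality for a sinusoid of random phase. Moreover,

$$\big|\gamma(F)^{-1}-\gamma(F')^{-1}\big|\le|F-F'|,\qquad\big|\Gamma(F)^{-1}-\Gamma(F')^{-1}\big|\le|F-F'|. \tag{12}$$

The first bound is the perturbation bound for singular values. The second follows by absorbing $(F-F')\psi$ into the noise.

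The next lemma uses the device of multiplying a trajectory by a scalar weight, taken from [9, 10].

**Lemma 4.** Let $-F$ be Hurwitz with $\gamma(F)=1$. Let $\psi$ be the response from $0$ to a noise of power at most $1$, with $\|\psi(T)\|>0$. Put $X=\psi(T)/\|\psi(T)\|$ and $w(t)=\|\mathrm e^{-tF^{\mathrm T}}X\|$. Then $\|\psi(T)\|\le\int_0^Tw$. For every $\tau>0$ and every Lipschitz function $\theta$ on $[0,\tau]$ with $\theta(0)=0$,

$$\int_0^\tau\theta^2w^2\le\int_0^\tau\dot\theta^2w^2. \tag{13}$$

*Proof.* We have $\|\psi(T)\|=\int_0^T\mathrm E\langle\mathrm e^{-tF^{\mathrm T}}X,\sigma(T-t)\rangle\,\mathrm dt\le\int_0^Tw$. Next, $y=\theta\,\mathrm e^{-tF^{\mathrm T}}X$ solves $\dot y=-F^{\mathrm T}y+\dot\theta\,\mathrm e^{-tF^{\mathrm T}}X$ with $y(0)=0$. This system has $L^2$ gain $\gamma(F^{\mathrm T})=1$. Taking expectations gives (13). ∎

**Theorem 3.** Let $K=\pi/3+\sqrt3/2$. If $F$ is linear and satisfies Assumption 1, then

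$$\rho(S)\le K^2\rho_{\rm st}(S).$$

The constant is best possible, even for (11) over strongly connected weight-balanced digraphs. For (11) over a connected undirected graph, $\rho=\rho_{\rm st}$.

*Proof.* Rescale so that $\gamma(F)=1$, and take $w$ from Lemma 4. It is smooth and positive, and $w(0)=1$. By monotonicity, $m=-\dot w/w\ge0$.

Let $\theta$ solve $(w^2\dot\theta)^{\cdot}=-w^2\theta$ with $\theta(0)=0$ and $\dot\theta(0)=1$. Integration by parts turns (13) into $\theta\dot\theta\ge0$. While $\theta>0$, the function $w^2\dot\theta$ is strictly decreasing. A first zero of $\dot\theta$ would therefore be followed by $\theta\dot\theta<0$, so $\dot\theta>0$ throughout.

The angle $\phi=\arctan(\theta/\dot\theta)$ thus lies in $[0,\pi/2)$, and it satisfies $\dot\phi=1-m\sin2\phi$. The maximum of $\phi+\sin2\phi$ on $[0,\pi/2]$ is $K$, attained at $\pi/3$. Consequently,

$$\frac{\mathrm d}{\mathrm dt}\big[w(K-\phi)\big]=-w-mw\,(K-\phi-\sin2\phi)\le-w.$$

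Since $K>\pi/2$, integration gives $\int_0^Tw\le K$, and so $\Gamma(F)\le K$.

For an undirected graph, $\gamma=1/\lambda$ and $\Gamma\le\int_0^\infty\mathrm e^{-\lambda t}\mathrm dt=1/\lambda$. Sharpness is proved in Examples 1 and 2. ∎

**Theorem 4.** For (11) over any strongly connected digraph with $n$ agents, $\rho\le5n\rho_{\rm st}$. There is an absolute constant $c_0>0$ such that, for all large $n$ divisible by $3$, some strongly connected digraph has $\rho\ge c_0\sqrt n\,\rho_{\rm st}$.

*Proof.* Rescale so that $\gamma=1$. Since $\mathrm e^{-t\mathcal L}$ is stochastic, $w\le\sqrt n$. In (13), take $\theta=t$ on $[0,1]$ and $\theta=\mathrm e^{(t-1)/2}$ afterwards. This gives $\int_1^\infty\mathrm e^{t-1}w^2\le4n/3$. By the Cauchy–Schwarz inequality,

$$\int_0^\infty w\le\big(1+2/\sqrt3\big)\sqrt n<\sqrt{5n}.$$

The lower bound is proved in Example 3. ∎

## 5 Examples

**Example 1 (directed rings).** A pulse that travels along a ring meets the local costs one after another. The ring therefore imitates a time-varying scalar system, as in Howland's conversion of time into a space variable [14]. We treat quadratic costs (case Q) and general convex costs (case C) together.

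*A scalar inequality.* Fix a positive integer $Z$, and let the position $\zeta$ range over $[-Z,\tau]$. Put $r_0=\sqrt3/2$, $R(\zeta)=r_0+\zeta_+$ and $P(\zeta)=\cot(\alpha+\zeta_+)$. We define a function $V(\zeta,y)$, even and convex in $y$, with $V(\zeta,0)=0$.

In case Q, take $\alpha=\pi/6$, any $\tau\in(0,\pi/3)$, and $V=Py^2$.

In case C, take $\tau=9/4-r_0$, a small $\alpha\in(0,\pi/6)$, and

$$V_y=\min\{2Py,\,p\}+(y-3)_+\qquad(y\ge0).$$

Here $p=3$ for $\zeta\le0$, and $p'=-R-p/(2P)$ for $\zeta>0$. Equivalently, $\big(p/\sqrt{\cos(\alpha+\zeta)}\big)'=-R/\sqrt{\cos(\alpha+\zeta)}$. For small $\alpha$, the function $p$ stays positive on $[0,\tau]$, because

$$\int_0^\tau\frac{r_0+\zeta}{\sqrt{\cos\zeta}}\,\mathrm d\zeta<2.94<3.$$

The bound $2.94$ comes from the trapezoidal rule with nodes $0,0.2,\dots,1.2,\tau$, which overestimates the integral of this convex function.

In both cases, $V_y/y$ lies between two positive constants. Let $G=V_y/3$ for $\zeta<0$ and $G=0$ for $\zeta\ge0$, and consider

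$$H:=V_\zeta-GV_y+\tfrac14V_y^2+y^2\le0. \tag{14}$$

By symmetry, take $y\ge0$. In case C, suppose for now that $y\le R$.

- For $\zeta<0$, we have $H=y^2-V_y^2/12\le0$, since $V_y\ge2\sqrt3\,y$.
- For $\zeta>0$ in the quadratic region, $H=(P'+P^2+1)y^2=0$.
- For $\zeta>0$ and $y\ge y_1:=p/(2P)$ in case C, we have $V=py-p^2/(4P)$ and $H=(y-y_1)(y-R)\le0$.

This proves (14) in case Q, and for $|y|\le R$ in case C. For $y>R$ in case C, $H$ is locally Lipschitz in $y$ with $H_y\le Cy$, so $H\le Cy(y-R)$. We therefore add $\Lambda(|y|-R)_+\operatorname{sgn}y$ to $G$ in case C. For large $\Lambda$, (14) then holds for all $y$.

The resulting $G$ is odd, nondecreasing and Lipschitz in $y$. On each side of $\zeta=0$, the quotients $G/y$ and $V_y/y$ are bounded and Lipschitz in $\zeta$, uniformly in $y$.

*The network.* For a large integer $N$, place agents $0,\dots,n-1$ at the points $\zeta_i=-Z+i/N$ of $[-Z,\tau]$. Agent $i$ listens to agent $i-1$ modulo $n$ with weight $N$. Set

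$$f_i'(y)=G(\zeta_i,y)+y/N\quad(i<n-1),\qquad f_{n-1}'(y)=\Lambda'y.$$

These costs are strongly convex, have Lipschitz derivatives, and are minimized at $0$. In case Q they are quadratic.

*Stationary noise.* Let $W=\sum_iV(\zeta_i,x_i)$. Convexity gives $V_y(\zeta_i,x_i)(x_{i-1}-x_i)\le V(\zeta_i,x_{i-1})-V(\zeta_i,x_i)$. Along (3) with noise, it follows that

$$\dot W\le|\sigma|^2+\sum_i\Big\{N\big[V(\zeta_{i+1},x_i)-V(\zeta_i,x_i)\big]-f_i'(x_i)V_y+\tfrac14V_y^2\Big\}.$$

Here the indices are cyclic and $V_y$ is evaluated at $(\zeta_i,x_i)$.

For $i<n-1$, averaging (14) over $(\zeta_i,\zeta_{i+1})$ bounds the summand by $-(1-C/N)x_i^2$, with $C$ independent of $N$. The last summand obeys the same bound once $\Lambda'$ is large. Hence $\dot W\le|\sigma|^2-(1-C/N)|x|^2$.

For stationary noise, $\mathrm E|x(t)|^2$ converges. Indeed, let $\mu$ be the modulus of strong monotonicity. Comparison with the solution restarted from $0$ at time $s$ shows that $\|x(t+s)\|$ and $\|x(t)\|$ differ by at most $\mathrm e^{-\mu t}\sqrt S/\mu$. Averaging the inequality for $\dot W$ in time now gives

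$$\rho_{\rm st}(S)\le S/(1-C/N)\qquad\text{for all }S. \tag{15}$$

*A travelling pulse.* Let $Y(\zeta)=r_0(1+\zeta/Z)$ for $\zeta\le0$ and $Y(\zeta)=r_0+\zeta$ for $\zeta\ge0$. For small $\delta>0$, take a smooth function $0\le\beta\le1$ supported in $[-\delta,0]$, with $\int\beta^2\ge(1-\delta)\delta$. Prescribe

$$x_i(t)=\beta(\zeta_i+Z-t)\,Y(\zeta_i),\qquad0\le t\le T:=Z+\tau-\delta.$$

Then $x(0)=0$. This trajectory is produced by the deterministic noise

$$\sigma_i=\dot x_i+N(x_i-x_{i-1})+f_i'(x_i).$$

For large $N$, this noise vanishes at agents $0$ and $n-1$, and it is nonzero at no more than $\delta N+2$ agents at a time. At those agents,

$$\sigma_i=\beta(\zeta_{i-1}+Z-t)\,N\big[Y(\zeta_i)-Y(\zeta_{i-1})\big]+G(\zeta_i,x_i)+O(1/N).$$

Since $0\le x_i\le R(\zeta_i)$, the term $G$ lies in $[0,1]$ for $\zeta_i<0$ and vanishes for $\zeta_i\ge0$. Thus $|\sigma_i|\le1+1/Z+O(1/N)$. As $N\to\infty$, the power is at most $S=(1+o(1))(1+1/Z)^2\delta N$, whereas

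$$|x(T)|^2\ge(1-o(1))(1-\delta)\,\delta N\,(r_0+\tau-2\delta)^2.$$

Combine this with (15), and let $N\to\infty$, then $\delta\to0$ and $Z\to\infty$. The supremum of $\rho/\rho_{\rm st}$ over these rings is at least $(r_0+\tau)^2$.

In case C this equals $81/16$, which proves Theorem 2. In case Q it tends to $K^2$ as $\tau\uparrow\pi/3$.

**Example 2 (weight-balanced consensus).** Let $F_0=\mathcal L_0+\operatorname{diag}(d_i)$ be a ring from case Q, where $d_i=f_i''>0$. Add $k$ new agents. Join every pair of them by an undirected edge of weight $M/k$, and join each of them to each ring agent $i$ by an undirected edge of weight $d_i/k$. The new digraph is strongly connected and weight-balanced.

Let $\mathcal L$ be its Laplacian and $n$ its order. As $k\to\infty$,

$$\big|\mathcal L+M\mathbf 1\mathbf 1^{\mathrm T}/n-F_0\oplus MI_k\big|=O(k^{-1/2}).$$

The matrix $\mathcal L+M\mathbf 1\mathbf 1^{\mathrm T}/n$ is the orthogonal sum of $F=\mathcal L|_{\mathbf 1^\perp}$ and the scalar $M$. By (12),

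$$\gamma(F)\le\max\{\gamma(F_0),1/M\}+o(1),\qquad\Gamma(F)\ge\Gamma(F_0)-1/M-o(1).$$

Taking $M$ large and using Example 1 makes $\Gamma(F)/\gamma(F)$ arbitrarily close to $K$. This completes the proof of Theorem 3.

**Example 3 (unbalanced consensus).** Take $n=3k$ agents, divided into $k$ sources, a path of $k$ agents, and $k$ followers. The sources form a complete graph with weights $1/k$, and the first path agent listens to each source with weight $1/k$. Every other path agent listens to its predecessor with weight $1$. Every follower listens to the last path agent with weight $1$.

Let $e=Qx$ be the deviation of $x$ from the average of the sources. Then $|Q|\le3$, $Q\Pi=Q$ and $\Pi Q=\Pi$, so $|\psi|\le|e|\le3|\psi|$. Moreover,

$$\dot e=-(I_k\oplus B)e+Q\sigma,\qquad B=I-A,$$

where $A$ is the adjacency matrix on the path and the followers. Any two of these agents are joined by at most one directed path. Hence all entries of $(\mathrm i\omega+B)^{-1}=\sum_jA^j/(1+\mathrm i\omega)^{j+1}$ have modulus at most $1$, and (11) has $\gamma\le6k$.

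Let $v$ be the unit vector with entries $k^{-1/2}$ on the followers. The entries of $\mathrm e^{-tB^{\mathrm T}}v$ along the path are $\sqrt k\,\mathrm e^{-t}t^j/j!$ for $1\le j\le k$. For $k/4\le t\le k/2$ and large $k$, Chebyshev's inequality puts Poisson mass at least $3/4$ on at most $4\sqrt k$ of these indices. Thus $|\mathrm e^{-tB^{\mathrm T}}v|\ge\frac38k^{1/4}$.

Choose $\sigma(k-t)$ to be the unit vector along $\mathrm e^{-tB^{\mathrm T}}v$, with no noise at the sources. Then $|e(k)|\ge\frac3{32}k^{5/4}$, so $\Gamma\ge k^{5/4}/32$ and $\Gamma/\gamma\ge k^{1/4}/192$.

Finally, add sufficiently small weights between all pairs of agents. The digraph becomes strongly connected, and by (12) the ratio changes arbitrarily little. This completes the proof of Theorem 4.

## 6 Conclusion

For convergent nonexpansive closed loops with noise and error taken on the whole state, dropping stationarity increases the worst second moment by at most a universal factor. The best factor is $(\pi/3+\sqrt3/2)^2$ for linear systems, and it is strictly larger for general convex costs. Two questions remain open: the exact nonlinear factor, which lies between $81/16$ and $64/9$, and its order for unbalanced consensus, which lies between $\sqrt n$ and $n$.
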